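# Localization in Random Dynamic Networks from Sign of Direction Alone: An Accuracy Law and the $n^{-2/5}$ Sensing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign of direction measurement tells an agent only whether two of its neighbors appear in clockwise or counterclockwise order. It has been used as a supplement to distances. This paper determines, up to logarithmic factors, how accurately it localizes a planar network by itself. We consider $n$ followers moving independently in the unit square, with bounded speeds and with densities bounded above and below. The leaders are static and form a grid of spacing $s$, and the sensing range is of order $r$, where $n^{-1/2}\le r\le s$. First, if $n^2r^5/s$ exceeds a power of $\log n$, then with high probability the current signs determine all positions, at all times in $[0,n]$, to within $s^2/(n^2r^5)$ up to logarithmic factors. Second, this accuracy cannot be improved in the worst case: another motion with the same initial positions and the same entire sign history deviates by that much, again up to logarithmic factors. With four leaders, the threshold for localizability is therefore $r=n^{-2/5+o(1)}$. Third, given the initial positions, a tracking protocol with local convex constraints attains this accuracy without distances, bearings, velocities or a compass.

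## 1. Introduction

A team of mobile robots needs position estimates for almost any cooperative task, and the sensors that provide them are a large part of the cost of a small robot. It is thus important to know how little a moving network can measure and still localize itself.

Exact localization is usually based on distances [2], bearings [3] or local relative positions [4]. Fang, Xie and Li [1] studied moving agents whose coordinate frames are unknown. They showed that the local bearing can be replaced by one bit, the *sign of direction* of an agent and two neighbors. Their method still uses the three side lengths of each triangle, together with a compass and velocity information, and the bit only selects between two mirror images. We ask what remains possible when the bit is the only measurement.

Earlier work on such coarse information falls into three groups.

1. *Range-free localization* uses tests against triangles of leaders [5] or a connectivity model [6].
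2. *Ordinal embedding* uses comparisons of distances [7, 8]. Local comparisons are treated in [7].
3. The theory of *order types* studies the signs of all triples. Nešetřil and Valtr [9] and Bárány, Pór and Valtr [10] proved that these signs nearly determine a regular grid up to a projective map. Other rigidity results appear in [11, 12].

The third group is the closest to our problem. Applied to $N$ random points, the grid theorem gives no accuracy finer than their spacing $N^{-1/2}$. Devillers, Duchon, Glisse and Goaoc [13] showed that one random point can move only about $N^{-2}$ when all the others are held fixed. In localization all followers are unknown simultaneously, only nearby triples are measured, and the guarantee must hold throughout a motion.

Let $D=nr^2$ be the order of the number of neighbors, and let $H=s/r$ be the number of hops between adjacent leaders. For the random model of Section 2, and ignoring logarithmic factors, the contributions are as follows.

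1. If $D^2\gg H$, the signs determine every position at every time to within $rH^2/D^2=s^2/(n^2r^5)$ (Theorem 4.2).
2. There is an indistinguishable motion that deviates by $\min\{s,\,rH^2/D^2\}$ (Theorem 4.3). So the signs locate the followers on a scale finer than the leader spacing when $D^2\gg H$, and fail to do so when $D^2\ll H$. With four leaders, about $n^{1/5}$ neighbors per agent are necessary and sufficient.
3. From known initial positions, a protocol with local convex constraints maintains the accuracy in item 1 without drift (Theorem 5.1).
4. As a by-product, an $n^2\times n^2$ grid carries $n^{4n-o(n)}$ order types, which answers a question of Scheucher [14] (Corollary 6.1).

Section 2 states the problem. Section 3 analyzes a small region in which all triples are measured. Section 4 proves the two bounds, Section 5 gives the protocol, Section 6 treats order types, and Section 7 concludes.

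## 2. Notations and Problem Statement

### 2.1 Notations

We identify $\mathbb R^2$ with $\mathbb C$. The imaginary unit is $\iota$, the cross product is $\times$, and the inner product is $\cdot$. Let $\Omega=[0,1]^2$. The true configuration is $p=(p_i)$. For any configuration $q$, put $\|q\|=\max_i|q_i|$ and
$$A_{ijk}(q)=(q_j-q_i)\times(q_k-q_i).$$
The *width* of a triple is the least altitude of its triangle.

Throughout, $L=\log n$ and $n$ is large. The positive constants $c,C$ depend only on the constant $K$ below and may change between occurrences. An event has *overwhelming probability* if it fails with probability at most $e^{-cL^2}$. Polynomially many such events hold together with overwhelming probability.

An invertible $3\times3$ matrix $T$ acts projectively on the plane through $\tilde x=(x_1,x_2,1)^{\mathsf T}$. If $\lambda_i\ne0$ is the last coordinate of $T\tilde q_i$, then
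$$\lambda_i\lambda_j\lambda_k\,A_{ijk}(Tq)=\det T\;A_{ijk}(q).\tag{1}$$
We call $T$ a *chart* for $q$ on a square $Q$ if $\det T>0$ and $\lambda_i>0$ whenever $p_i\in Q$. Its *error* is the maximum of $|Tq_i-p_i|$ over these agents. By (1), charts preserve signs.

### 2.2 Problem Statement

Fix $K\ge2$. Let $n^{-1/2}\le r\le s\le1$, where $1/s$ is an integer.

**Assumption 1.** The $n$ followers move in $\Omega$ during $t\in[0,n]$ with speed at most $1$. Their trajectories are independent. At each time, each position has a density on $\Omega$ between $1/K$ and $K$.

**Assumption 2.** The leaders stay at the known points of $s\mathbb Z^2\cap\Omega$. In particular, $s=1$ means four leaders at the corners.

**Assumption 3.** The neighbor set $\mathcal N_i(t)$ contains every other agent within distance $r$ of agent $i$, and none farther than $Kr$. Agent $i$ measures only
$$g_{ijk}(t)=\operatorname{sign}A_{ijk}(p(t)),\qquad j,k\in\mathcal N_i(t).$$

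These measurements do not depend on the heading of agent $i$.

**Definition.** A configuration $q$ is *admissible at time $t$* if it agrees with $p$ on the leaders and $\operatorname{sign}A_{ijk}(q)=g_{ijk}(t)$ for every measured triple.

The problem is to find how far an admissible configuration can be from $p(t)$, and to track $p(t)$ with that accuracy. We use the parameters
$$D=nr^2,\qquad H=\frac sr,\qquad w=\frac r{D^2},\qquad \vartheta=\frac H{D^2}.$$
They satisfy $n^{-2}\le w\le r$ and
$$s\vartheta=H^2w=\frac{s^2}{n^2r^5}.$$

## 3. Sign Constraints in a Single Window

In this section $p_1,\dots,p_N$ are independent points of $\Omega$, where $L^{25}\le N\le n^2$. At most four of them are deterministic and distinct. The others have densities between $K^{-2}$ and $K^2$. Fix $\tau$ with
$$\epsilon:=L^{20}N^{-2}\le\tau\le L^{-10},\qquad\text{and put }\tau_1=L^2\tau.$$
A configuration $q$ is *$\tau$-consistent* if $A_{ijk}(p)\ge\tau$ implies $A_{ijk}(q)>0$. It is *weakly $\tau$-consistent* if $A_{ijk}(p)\ge\tau$ implies $A_{ijk}(q)\ge-\tau$.

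**Proposition 3.1 (Rigidity of a Window).** *With overwhelming probability, every configuration $q$ satisfying either of the following conditions has a chart on $\Omega$ with error at most $L^4\tau$:*

*(i) $q$ is $\tau$-consistent;*

*(ii) $q$ is weakly $\tau$-consistent and $\|q-p\|\le L^{-3}$.*

Chernoff's bound, applied to polynomially many strips and squares, gives the following two properties with overwhelming probability. We assume them from now on.

- **(R1)** Every strip of width $\omega$ contains at most $C(N\omega+L^2)$ agents.
- **(R2)** Every axis-parallel square in $\Omega$ of side $\omega\ge LN^{-1/2}$ contains between $cN\omega^2$ and $CN\omega^2$ agents.

Write $\mathbb B(a)$ for the disc of radius $a$ about the center of $\Omega$.

### 3.1 A Coarse Chart

We use the following form of the grid theorem of [10]; see also [11, Section 1.2].

> Let $m$ be a large even integer and $\Gamma=\{0,1/m,\dots,1\}^2$. If $\varphi:\Gamma\to\mathbb R^2$ preserves the orientation of every non-collinear triple, then some projective map $T$ satisfies $|T\varphi(z)-z|\le C/m$ for all $z\in\Gamma$.

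**Lemma 3.2.** *Every $\tau$-consistent $q$ has a chart with error at most $L^{-3}$.*

**Proof.** Take $m=2\lceil L^4\rceil$. By (R2), select an agent within $2LN^{-1/2}$ of each point of $\Gamma$. Non-collinear grid triples have $|A|\ge m^{-2}$. So the corresponding selected triples have the same orientation and satisfy $|A(p)|\ge\tau$. The grid theorem gives $T$ with $|Tq_i-p_i|\le C/m$ for all selected agents.

If a selected triple has $|A_{ijk}(p)|\ge c$, then (1) gives $\lambda_i\lambda_j\lambda_k\det T>0$. Any two selected agents form such triples with a common pair, so all their $\lambda_i$ have one sign. After replacing $T$ by $-T$ if necessary, these $\lambda_i$ and $\det T$ are positive.

Now let $k$ be any agent. Choose three lines through $p_k$ that meet $\mathbb B(1/4)$ and make mutual angles at least $c$. Direct them so that their left normals positively span the plane. Shift each to its right by $C_1/m$, and replace it by the line through two selected agents near it that are about $1/4$ apart.

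If $C_1$ is a large constant, each of the three pairs $(i,j)$ has $A_{ijk}(p)\ge\tau$. Moreover, the three affine functions
$$x\mapsto(Tq_j-Tq_i)\times(x-Tq_i)$$
are simultaneously positive exactly on a triangle of diameter $O(1/m)$ containing $p_k$. Some positive combination of them is the constant $1$. Regarded as linear forms on $\mathbb R^3$, they are positive at $T\tilde q_k$, by consistency. Hence $\lambda_k>0$, and $Tq_k$ lies in that triangle. ∎

### 3.2 Nearly Collinear Triples

Let $d_{ij}(x)$ be the signed distance of $x$ from the directed line $p_ip_j$, positive on its left. Put $\mathcal I=(\tau_1,\tau_1+\epsilon]$. Call $(i,j,k)$ *thin* if $d_{ij}(p_k)\in\mathcal I$.

The next lemma uses the orthogonality of strip functions that Roth introduced for Heilbronn's triangle problem [15]; see also [16].

**Lemma 3.3 (Abundance of Thin Triples).** *With overwhelming probability, the following holds for every $\rho=2^{-a}\in[1/L,c]$, $a\in\mathbb N$, and all disjoint sets of agents $I,J,U$. If $I\times J\times U$ has no thin triple, then at most $C\rho N^3/\log(1/\rho)$ of its triples satisfy $|d_{ij}(p_k)|<\rho$.*

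**Proof.** Put
$$\psi_{ij}=\epsilon^{-1}\mathbf 1[d_{ij}\in\mathcal I]-(2\rho)^{-1}\mathbf 1[|d_{ij}|<\rho].$$
Fix a compactly supported Lipschitz function $\chi\ge0$ that equals $1$ on $\Omega$. We bound $\int\psi_{ij}\psi_{i'j'}\chi$ in terms of the angle $\alpha\in[0,\pi/2]$ between the two lines.

Suppose $\alpha\ge\rho^{1/3}$. In the coordinates $(d_{ij},d_{i'j'})$ one sees that $\psi_{ij}\psi_{i'j'}$ has integral zero, $L^1$ norm at most $C/\alpha$, and support of diameter at most $C\rho/\alpha$. Its integral against $\chi$ is therefore at most $C\rho/\alpha^2\le C\rho^{1/3}$ in absolute value.

Suppose $\alpha<\rho^{1/3}$. Expand the product into four products of normalized strip indicators. For each, let $\omega$ be the maximum of $\alpha$ and the two strip widths. Its integral against $\chi$ is at most $C/\omega$. It vanishes unless $p_{i'}$ and $p_{j'}$ are within $C\omega$ of one of the lines $d_{ij}=0$ and $d_{ij}=2\tau_1$. By (R1), for fixed $(i,j)$, the total over dyadic $\omega$ between $\epsilon$ and $C\rho^{1/3}$ is at most
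$$C\sum_\omega\frac{(N\omega+L^2)^2}{\omega}\le C\big(N^2\rho^{1/3}+L^4/\epsilon\big)\le CN^2\rho^{1/3}.$$

Since we bounded absolute values, for all $I,J$ we obtain
$$\int_\Omega\Big|N^{-2}\sum_{I\times J}\psi_{ij}\Big|^2\le C\rho^{1/3}.\tag{2}$$

Let $F(x)=(2\rho N^2)^{-1}\#\{(i,j)\in I\times J:|d_{ij}(x)|<\rho\}$. For given $i$, the points $p_j$ counted here lie in a strip of width $C\rho/\max\{\rho,|p_i-x|\}$. So (R1) and (R2) give $F\le C$ on $\Omega$.

Let $Z$ be the set of $x\in\Omega$ such that $F(x)>\rho^{1/12}$ and $d_{ij}(x)\notin\mathcal I$ for all $(i,j)\in I\times J$. By (2), its area is at most $C\rho^{1/6}$. The set $Z$ depends only on the positions in $I\cup J$. Put $\gamma=21/\log(1/\rho)$. The probability that $Z$ obeys this area bound and contains at least $\gamma N$ of the other random agents is at most
$$2^N(C\rho^{1/6})^{\gamma N}\le e^{-2N}.$$
A union bound over $\rho$ and the $3^N$ choices of $(I,J)$ excludes this event.

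If there is no thin triple, each $k\in U$ has $p_k\in Z$ or $F(p_k)\le\rho^{1/12}$. Thus $\sum_{k\in U}F(p_k)\le C\gamma N$, which is the claim. ∎

### 3.3 From Most Agents to All Agents

Let $L^{-2}\le h\le1$. A *probe* of size $h$ at $x$ is an ordered pair of discs $B,B'\subset\Omega$ of radius $h$. Their centers $b,b'$ must be collinear with $x$, and the three points must be at mutual distances at least $3h$. The *normal* of the probe is the left unit normal of $b'-b$.

A pair $(i,j)$ *serves* a probe at $p_k$ if $p_i\in B$, $p_j\in B'$ and $(i,j,k)$ is thin. A *rule* measurably assigns at most $L$ probes of size $h$ to each point of $\Omega$. A set of agents $S$ *blocks* agent $k$ if some probe at $p_k$ is served by no pair disjoint from $S$.

**Lemma 3.4 (Expansion).** *For a fixed rule, with overwhelming probability, every set $S$ with $|S|\le ch^7N$ blocks at most $Ch^{-6}L^{-18}|S|$ agents.*

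**Proof.** Fix a probe at a point $x$, and two random agents $i,j$. We need three estimates.

(a) *The pair serves the probe with probability at least $ch^6\epsilon$.* With probability at least $ch^4$, the point $p_i$ is within $h^2/100$ of $b$. The rays from $p_i$ toward $B'$ whose lines have signed distance in $\mathcal I$ from $x$ then fill an angle of at least $c\epsilon$. Since $\tau_1+\epsilon\le h^2/100$, all of them pass within $h/2$ of $b'$. They cover an area of at least $c\epsilon h^2$ in $B'$.

(b) *Given $p_i$, or given $p_j$, the probability is at most $C\epsilon/h$.* The given point is at distance at least $2h$ from $x$, so the possible directions have measure at most $C\epsilon/h$.

(c) *The pair serves two given probes at $x$ and $x'$ with probability at most $C\epsilon^2/|x-x'|$.* The random line has bounded density in angle and offset. Its angle is confined to a set of measure $C\epsilon/|x-x'|$, and then its offset to an interval of length $\epsilon$.

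Put $a_0=\lfloor c_1h/(N\epsilon)\rfloor$, where $c_1$ is small. Fix $a\le a_0$ agents, and one probe index for each. Condition on their positions, and suppose that these are $N^{-1/2}$-separated. Split the remaining random agents into two fixed halves. Join $i$ in the first half to $j$ in the second if $(i,j)$ serves one of the $a$ probes.

By (a), (c) and inclusion–exclusion, each edge has probability at least
$$cah^6\epsilon-Ca^2\epsilon^2N^{1/2}\ge c'ah^6\epsilon.$$
By (b), given an edge and the positions of its ends, the probability that another edge meets it is at most $CNa\epsilon/h\le1/2$. Counting isolated edges shows that the maximum matching size $X$ satisfies $\mathbb EX\ge ch^6L^{20}a$.

Moving one agent changes $X$ by at most $1$, and a matching of size $x$ is certified by $2x$ positions. Talagrand's inequality [17] therefore gives $\mathbb P(X\le\mathbb EX/2)\le e^{-c\mathbb EX}\le e^{-cL^8a}$. There are at most $(NL)^a$ choices. Hence, with overwhelming probability, $X\ge\beta a$ for all of them, where $\beta=ch^6L^{20}$.

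If $S$ blocks $a\le a_0$ separated agents, it meets every edge of the corresponding graph, so $|S|\ge\beta a$. Also $\beta a_0\ge c'h^7N>|S|$ when the constant in the statement is small. A maximal separated set of blocked agents therefore has at most $|S|/\beta$ members. By (R2), each member has at most $CL^2$ agents within distance $N^{-1/2}$. The lemma follows. ∎

**Lemma 3.5.** *With overwhelming probability the following holds. Suppose that $A_{ijk}(p)\ge\tau$ implies $A_{ijk}(q)\ge-2\tau$, and that $|q_i-p_i|\le e\le L^{-3}$ for all but $cN$ agents. Then $\|q-p\|\le C(e+L^3\tau)$.*

**Proof.** Put $u=q-p$. Suppose $(i,j)$ serves a probe at $p_k$, and $|u_i|,|u_j|\le e'\le h/4$. Let $(1-\lambda)p_i+\lambda p_j$ be the foot of $p_k$ on the line $p_ip_j$. Let $\nu'$ be the left unit normal of $q_j-q_i$.

Since $A_{ijk}(p)\ge h\tau_1\ge\tau$ and $|q_j-q_i|\ge h/2$, we have
$$\nu'\cdot\big(q_k-(1-\lambda)q_i-\lambda q_j\big)\ge-4\tau_1.$$
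Consequently
$$-\nu'\cdot u_k\le(|\lambda|+|1-\lambda|)e'+6\tau_1.\tag{3}$$
Here $\nu'$ differs from the normal of the probe by at most $Ch/|b-b'|$. We apply Lemma 3.4 to two rules.

*Wide rule.* Let $h$ be a small constant. Through each $x\in\Omega$, choose two lines that meet $\mathbb B(1/8)$ and make an angle bounded below independently of $h$. On each line place a probe inside $\mathbb B(1/4)$ with $|b-b'|\ge1/20$, and use both orders of its discs. The four inequalities (3) give $|u_k|\le C(e'+\tau_1)$.

*Narrow rule.* Let $h=L^{-2}$. Give each $x\in\mathbb B(2/5)$ exactly $\lfloor L\rfloor$ probes with equally spaced normals. Place $b$ and $b'$ at distance $1/(10L)$ on opposite sides of $x$. Now $0\le\lambda\le1$, and one of the vectors $\nu'$ is within angle $C/L$ of $-u_k$. So (3) gives
$$|u_k|\le(1+C/L^2)(e'+6\tau_1).$$

Apply the wide rule, with $S$ the exceptional set in the hypothesis. All but $L^{-17}N$ agents then have error at most $e_0=C(e+\tau_1)$.

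Next put $e_{a+1}=(1+C/L^2)(e_a+6\tau_1)$. For $a\le L$ we have $e_a\le C(e+L^3\tau)\le L^{-2}/4$. Let $S_a$ consist of the agents in $\mathbb B(2/5-a/(9L))$ whose error exceeds $e_a$. Under the narrow rule, $S_a$ blocks every member of $S_{a+1}$. Thus $|S_{a+1}|\le CL^{-6}|S_a|$, and $S_{\lfloor L\rfloor}$ is empty.

The required bound now holds in $\mathbb B(1/4)$. The wide rule with $S=\emptyset$ extends it to every agent. ∎

### 3.4 Proof of Proposition 3.1

Lemma 3.2 reduces (i) to (ii). We show that, for large $n$, the claim under (ii) follows deterministically from (R2) and the conclusions of Lemmas 3.3 and 3.5. Suppose there is a sequence of counterexamples with $n\to\infty$.

**Step 1: normalization.** Among the projective maps in a fixed small compact neighborhood of the identity, choose one that minimizes the error $E$. Then $L^4\tau<E\le L^{-3}$, and the minimizer tends to the identity. Replace $q$ by its image.

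By (1), a map tending to the identity multiplies each $A_{ijk}(q)$ by $1+o(1)$. So the first hypothesis of Lemma 3.5 holds, and it continues to hold after one more such map.

Put $v_i=(q_i-p_i)/E$. Along a subsequence, the empirical measure of the pairs $(p_i,v_i)$ converges weakly to a measure $\mu=f(x)\,dx\,\mu_x(da)$. By (R2), $c\le f\le C$. For three pairs $(x,a),(y,a'),(z,a'')$, define the alternating function
$$\Lambda=(y-x)\times(a''-a)+(a'-a)\times(z-x).$$
Evaluated at agents $i,j,k$, it satisfies $A_{ijk}(q)=A_{ijk}(p)+E\Lambda+O(E^2)$.

**Step 2: the limiting constraint.** Consider a product of three open sets on which $\Lambda\le-\eta<0$, and whose position projections are at positive mutual distances. For large $n$ it contains no thin triple. Indeed, a thin triple would have $\tau\le A_{ijk}(p)\le3\tau_1=o(E)$, and hence $A_{ijk}(q)<-\eta E/2<-2\tau$.

Let $d$ be the distance from $z$ to the line $xy$. By Lemma 3.3, the part of this product where $d<\rho$ has $\mu^{\otimes3}$-measure $o(\rho)$, as $\rho\to0$ dyadically. Exchanging the first two factors gives the same conclusion when $\Lambda\ge\eta$.

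Let $\mathcal K$ be a compact set of triples of distinct positions. The part of $\{|\Lambda|\ge2\eta\}$ over $\mathcal K$ is covered by finitely many such products. Also $\mu^{\otimes3}\{d<\rho\}\le C\rho$. Since $\eta$ is arbitrary,
$$\rho^{-1}\int_{(x,y,z)\in\mathcal K,\ d<\rho}|\Lambda|\,d\mu^{\otimes3}\longrightarrow0.\tag{4}$$

**Step 3: solving the constraint.** Let $v(x)$ be the mean of $\mu_x$, and let $\Lambda_v$ be $\Lambda$ evaluated at $v(x),v(y),v(z)$. By Jensen's inequality, the conditional mean of $|\Lambda|$ given $(x,y,z)$ is at least each of
$$|\Lambda_v|\qquad\text{and}\qquad\frac12\int\big|(y-x)\times(a''-v(z))\big|\,\mu_z(da'').$$
The lines through an interior point $z$ have all directions. So the second bound, (4) and Fatou's lemma show that $\mu_z$ is the point mass at $v(z)$ for almost every $z$.

For the first bound, write $z=x+\lambda(y-x)+t\nu$, where $\nu$ is a unit normal and $|t|<\rho$. Translations are continuous in $L^1$, so we may set $t=0$ in the limit (4). Hence $\Lambda_v=0$ for almost every collinear triple.

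This says that $\mathbf e\times v$ is affine along almost every line of direction $\mathbf e$, for almost every $\mathbf e$. Thus $\partial_{\mathbf e}^2(\mathbf e\times v)=0$ in the sense of distributions. This identity is polynomial in $\mathbf e$. Writing $v=(v^1,v^2)$ and comparing coefficients gives
$$\partial_{11}v^2=0,\qquad\partial_{22}v^1=0,\qquad\partial_{11}v^1=2\partial_{12}v^2,\qquad\partial_{22}v^2=2\partial_{12}v^1.$$
Differentiating once more shows that all third derivatives vanish. For example, $\partial_{112}v^1=2\partial_{122}v^2=4\partial_{112}v^1$. It follows that
$$v(x)=b+Mx+(b'\cdot x)\,x$$
for some vectors $b,b'$ and some matrix $M$.

**Step 4: contradiction.** The projective map
$$x\mapsto\frac{x-E(b+Mx)}{1+E\,b'\cdot x}=x-Ev(x)+O(E^2)$$
tends to the identity. Since $\mu$ is carried by the graph of the continuous function $v$, this map reduces the error of all but $o(N)$ agents to $o(E)$. By Lemma 3.5, every error is then $o(E)+O(L^3\tau)=o(E)$. This contradicts the minimality of $E$. ∎

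## 4. Localizability of Dynamic Network

### 4.1 Sufficient Condition for Localizability

Assume $\vartheta\le L^{-100}$, so that $D\ge L^{50}$. Let $r_0$ be the number of the form $2^{-a}s$ in $(r/8,r/4]$. A *window* is a closed axis-parallel square in $\Omega$ of side $R=2^{-a}s\in[r_0,s]$, with corners in $(R/2)\mathbb Z^2$. Windows of side $r_0$ are *base windows*. Put
$$\tau(r_0)=\frac{L^{21}}{D^2},\qquad\sigma=L^4\tau(r_0)r_0,\qquad\tau(R)=\frac{L\sigma R}{r_0^2}\quad(R>r_0),\qquad\eta(R)=\frac{L^5\sigma R}{r_0^2}.$$
Then $\sigma\le L^{25}w$ and $\eta(R)\le\eta(s)\le8L^{30}\vartheta=o(1)$.

Call a time *regular* if (R2) and the conclusion of Proposition 3.1 hold in every window, rescaled to $\Omega$, with $\tau=\tau(R)$.

Each fixed time is regular with overwhelming probability. Indeed, a window contains at most four leaders and, by Chernoff's bound, $\Theta(nR^2)$ followers. Given which followers these are, their rescaled positions satisfy the hypotheses of Section 3, and $\tau(R)$ lies in the permitted range.

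**Lemma 4.1 (Gluing).** *At a regular time, let $q$ agree with $p$ on the leaders and have a chart with error at most $\sigma$ on each base window. Then $u=q-p$ satisfies $\|u\|\le CL^{30}s\vartheta$. Moreover, for each agent $i$ there is a $2\times2$ matrix $M_i$, of norm at most $CL^{30}\vartheta$, such that*
$$|u_j-u_i-M_i(p_j-p_i)|\le CL^{31}w\qquad\text{whenever }|p_j-p_i|\le2Kr.\tag{5}$$

**Proof.** We begin with an observation. Suppose two charts $T,T'$ have errors at most $\eta R$, where $\eta=o(1)$, on a square of side $R$ that has agents near its four corners. A projective map depends smoothly on the images of four points in general position. So, in coordinates that make the square a unit square, $G=T'T^{-1}$ is a positive multiple of $I+O(\eta)$. On any bounded dilate of the square,
$$|G(x)-x|\le C\eta R,\qquad\|\nabla G-I\|\le C\eta,\qquad\|\nabla^2G\|\le C\eta/R.\tag{6}$$

We prove by induction that every window $Q$ of side $R$ has a chart $T_Q$ with error at most $\eta(R)R$. On base windows we use the given charts. Suppose the claim holds up to side $R$, and let $W$ be a window of side $2R$.

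**Step 1: local description.** Let $T$ be the chart of the central subwindow of side $R$. This subwindow overlaps each quadrant of $W$ in a square of side $R/2$. By the observation, $T$ is a chart on all of $W$.

For $x\in W$, choose nested quadrants containing $x$, down to a base window $Q(x)$. Put
$$\Phi_x=TT_{Q(x)}^{-1},\qquad\Phi(x)=\Phi_x(x).$$
The map $\Phi_x$ is a composition of $O(L)$ transitions satisfying (6), one for each scale. Each moves points by a vanishing fraction of its scale, and the numbers $\eta(R')$ form a geometric sequence. Therefore, within distance $3Kr$ of $x$,
$$\|\nabla\Phi_x-I\|\le C\eta(R),\qquad\|\nabla^2\Phi_x\|\le CL^6\sigma/r_0^2.\tag{7}$$

Two base windows at distance $O(r)$ are linked by a bounded chain of overlapping base windows. Their transition therefore moves nearby points by $O(\sigma)$. Hence
$$\Phi(y)=\Phi_x(y)+O(\sigma)\quad\text{for }|x-y|\le2Kr,\qquad Tq_j=\Phi(p_j)+O(\sigma).\tag{8}$$

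**Step 2: segments stay nearly straight.** We claim that, for $x,y\in W$,
$$\Phi(y)-\Phi(x)=y-x+o(|y-x|)+O(\sigma),\tag{9}$$
and that $\Phi$ maps the segment $xy$ to within $C\sigma R^2/r_0^2$ of the segment $\Phi(x)\Phi(y)$.

If $|x-y|\le r_0$, both claims follow from (7) and (8), because $\Phi_x$ is projective. Otherwise divide the segment into $m\le CR/r_0$ equal pieces of length between $r_0/2$ and $r_0$, at points $x_0,\dots,x_m$. Summing (7) and (8) over the pieces gives (9).

The map $\Phi_{x_a}$ sends $x_{a-1},x_a,x_{a+1}$ to collinear points in the same order. By (8), the polygon $\Phi(x_0),\dots,\Phi(x_m)$ turns by $O(\sigma/r_0)$ at each vertex. Its total turning is $O(m\sigma/r_0)=o(1)$ and its length is $O(mr_0)$. So it lies within $O(m^2\sigma)$ of its chord. The images of the intermediate points are within $O(\sigma)$ of the polygon.

**Step 3: unmeasured signs are preserved.** Take agents in $W$ with $A_{ijk}(p)\ge\tau(2R)(2R)^2$. Relabel them cyclically so that $p_ip_j$ is the longest side. The foot $z$ of $p_k$ lies on this side, and the height is $\ell\ge L\sigma R^2/r_0^2$.

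By Step 2 and (8), the point $\Phi(z)$ is within $o(\ell)$ of the segment from $Tq_i$ to $Tq_j$. The direction of that segment differs by $o(1)$ from that of $p_j-p_i$. Also
$$Tq_k-\Phi(z)=p_k-z+o(\ell).$$
Thus $A_{ijk}(Tq)>0$.

So $Tq$ is $\tau(2R)$-consistent in the rescaled window $W$. Proposition 3.1(i) gives a chart with error $L^4\tau(2R)\,2R=\eta(2R)\,2R$. Composing it with $T$ completes the induction.

**Step 4: using the leaders.** Let $W$ be a cell of the leader grid. Its chart moves the four corners by at most $\eta(s)s$. Hence $T_W^{-1}$ satisfies (6) with $R=s$ and $\eta=\eta(s)$. This gives $\|u\|\le C\eta(s)s$.

We may now repeat Step 1 with $T=I$ and $R=s$. Estimate (8) also holds across cell boundaries, since base windows straddle them. Taylor's formula, with $M_i=\nabla\Phi_{p_i}(p_i)-I$, gives (5). ∎

**Theorem 4.2 (Localizability at All Times).** *Under Assumptions 1–3, suppose $\vartheta\le L^{-100}$. With overwhelming probability, for every $t\in[0,n]$, every configuration $q$ admissible at time $t$ satisfies*
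$$\|q-p(t)\|\le L^{31}\,\frac{s^2}{n^2r^5}.$$

**Proof.** There are at most $n^3+1$ times $t_l=lw$ in $[0,n]$. With overwhelming probability all are regular.

Given $t$, choose $t_l$ with $|t-t_l|\le w$. Consider a triple that lies in a base window at time $t_l$ and has $A_{ijk}(p(t_l))\ge\tau(r_0)r_0^2$. This threshold is at least $L^{21}wr/64$, whereas $A_{ijk}$ changes by $O(wr)$ between the two times. So at time $t$ the triple is measured and has positive sign.

Hence $q$ is $\tau(r_0)$-consistent with $p(t_l)$ in every rescaled base window. Proposition 3.1(i) and Lemma 4.1 give $\|q-p(t)\|\le CL^{30}s\vartheta+w\le L^{31}s\vartheta$. ∎

**Remark 1.** The proof uses only the signs of triples with $|A_{ijk}(p(t))|\ge L^{20}wr$. Flatter triples may be left unmeasured. The theorem makes no prior assumption that $q$ is close to $p$ or lies in $\Omega$.

### 4.2 Necessary Condition for Localizability

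One might hope to do better by using past measurements or known initial positions. The next theorem rules this out in the worst case.

**Theorem 4.3 (Indistinguishable Motions).** *Under Assumptions 1–3, with probability $1-o(1)$ there is a motion $q(t)$ in $\Omega$ with the following properties:*

1. *$q(0)=p(0)$, and all speeds are at most $2$;*
2. *$q(t)$ is admissible at every time $t\in[0,n]$;*
3. *$\displaystyle\|q(1)-p(1)\|\ge c\min\Big\{s,\ L^{-7}\frac{s^2}{n^2r^5}\Big\}$.*

*If $H\ge L^3$, the lower bound holds at every time $t\in[1,n]$.*

**Proof. Case (i): $H\ge L^3$.** Let $w_1=c_1w$, where $c_1$ is a small constant. Divide $[0,n]$ by equally spaced times $t_l$, with spacing between $w_1/200$ and $w_1/100$.

At time $t_l$, call a triple of followers *critical* if its diameter is at most $3Kr$ and its width is at most $w_1$. The connected components of the hypergraph of critical triples, including single followers, are called *clusters*.

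*Clusters are small.* For two points at distance $\ell$, the third points that complete a critical triple occupy an area of at most
$$\alpha(\ell)=Cr^2\min\{1,w_1/\ell\}.$$
In a shortest chain of critical triples joining two followers, non-consecutive triples are disjoint. Apart from its end, such a chain splits into blocks of two kinds: a single triple $\{a,b,b'\}$, or two triples $\{a,b,b'\},\{b,b',b''\}$. Each block meets the earlier ones only in its entry agent $a$.

Given the position of $a$, the expected numbers of blocks of the two kinds are at most
$$Cn^2\int_0^{3Kr}\alpha(\ell)\,\ell\,d\ell\le Cc_1,\qquad Cn^3\int_0^{3Kr}\alpha(\ell)^2\,\ell\,d\ell\le Cc_1^2\,\frac{1+\log(D^2/c_1)}{D}.$$
For the second bound, fix the vector $p_{b'}-p_b$, of length $\ell$. Each of $p_b$ and $p_{b''}$ then ranges over an area of at most $\alpha(\ell)$.

Since $D\ge1$, we can choose $c_1$ so that the two bounds have sum at most $1/2$, including the choice of the next entry agent. The expected number of such chains of $\lceil L^2\rceil$ triples is then at most $Cn2^{-L^2/2}$. So, with overwhelming probability, all clusters at all times $t_l$ have diameter at most $CL^2r=o(s)$.

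*Bending near one time.* Let $x_0$ be the center of a cell of the leader grid. Put $\beta=c_2\min\{1,L^{-4}\vartheta\}$, where $c_2$ is much smaller than $c_1$. Choose a smooth function $\phi$ with $0\le\phi\le\beta s$ such that:

- $\phi=\beta s$ within distance $s/8$ of $x_0$;
- $\phi=0$ beyond distance $s/4$ from $x_0$;
- $|\nabla\phi|\le C\beta$ and $\|\nabla^2\phi\|\le C\beta/s$.

For each cluster at time $t_l$, take the first-order Taylor polynomial of $\phi$ at the position of one member at that time. For $t\in[t_{l-1},t_{l+1}]$, let $h_i^l(t)$ be the value at $p_i(t)$ of the polynomial of the cluster of $i$. Put $h_i^l=0$ for leaders. Then
$$|h_i^l(t)-\phi(p_i(t))|\le C\beta L^4r^2/s\le Cc_2w.\tag{10}$$

The configuration $q^l(t)=p(t)+\iota h^l(t)$ is admissible at time $t$. To see this, consider a measured triple.

- If it contains a leader, all its members are farther than $s/3$ from $x_0$, and none of them moves.
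- If it was critical at time $t_l$, it is moved by a single affine map of determinant $1+O(\beta)>0$. Its sign is preserved, even when that sign is zero.
- Otherwise its width at time $t$ is at least $w_1/2$. By (10), it is moved by a single affine map with linear part $I+O(\beta)$, up to errors $Cc_2w$. These errors are too small to change its sign.

*Joining the times.* Let $\chi_l$ be the piecewise linear hat functions of the time grid, and set
$$q(t)=p(t)+\iota\min\{t,1\}\sum_l\chi_l(t)h^l(t).$$
This is a convex combination of $p(t)$ and the configurations $q^l(t)$, all of which have the same real parts. For fixed real parts, $A_{ijk}$ is linear in the imaginary parts. Hence $q(t)$ is admissible.

Only followers within $s/3$ of $x_0$ are moved, and by at most $2\beta s$, so the motion stays in $\Omega$. By (10) and $\sum_l\dot\chi_l=0$, the added speed is $O(\beta+c_2/c_1)$, which is at most $1$.

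Finally, $ns^2=DH^2\ge L^6$. So, with overwhelming probability, some follower is within $s/10$ of $x_0$ at each grid time. By (10), for every $t\ge1$ some follower is displaced by at least $\beta s(1-CL^4/H^2)\ge\beta s/2$.

**Case (ii): $H<L^3$.** Here $s\vartheta\le L^6w$. Fix a follower $k$, and consider time $1$. Apply the area bound above with $w/L$ in place of $w_1$. The expected number of triples containing $k$ with diameter at most $3Kr$ and width at most $w/L$ is $O(1/L)$. This includes triples with one or two leaders, which contribute $O(1/(LD))$ and $O(1/(LD^2))$.

So with probability $1-O(1/L)$ there is no such triple, and $k$ is at distance at least $w/L$ from the boundary of $\Omega$. Add the displacement $\iota\max\{0,\,w/(10L)-|t-1|\}$ to follower $k$ alone. While this displacement is nonzero, every agent stays within $w/(5L)$ of its true position at time $1$. No measured sign changes, and the deviation at time $1$ is $w/(10L)\ge s\vartheta/(10L^7)$. ∎

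**Corollary 4.4 (Threshold with Four Leaders).** *Under Assumptions 1–3 with $s=1$, the following statements hold with probability $1-o(1)$.*

1. *If $r\ge n^{-2/5}L^{20}$, then at all times in $[0,n]$ all admissible configurations are within $L^{31}n^{-2}r^{-5}=o(1)$ of the true one.*
2. *If $n^{-1/2}\le r\le n^{-2/5}L^{-2}$, then some motion with the same initial positions and the same sign history is at distance at least $c$ from the true one throughout $[1,n]$.*

**Proof.** In the first case $\vartheta\le L^{-100}$. In the second, $\vartheta\ge L^{10}$ and $H\ge L^3$. Apply Theorems 4.2 and 4.3. ∎

**Remark 2.** The two motions in Theorem 4.3 give any protocol the same signs, so it errs on one of them by at least half their distance. The approximate range in Assumption 3 does not help in general. If the true neighbors are the agents within distance $3r/2$, then $q$ also satisfies Assumption 3 with the same neighbor sets, for small $c_2$. This is a worst-case statement. It does not cover estimators that exploit an exactly known sensing radius or the probability law of the motion.

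## 5. Localization Protocol with Sign of Direction Measurements

The sign constraints are not convex. We now replace them by convex constraints, each involving only one agent and its neighbors. Put
$$\gamma=L^{-20},\qquad\zeta=L^{32}w,\qquad\xi=L^{20}wr.$$

The protocol starts from $\hat p=p(0)$ and updates at the times $t_l=lw$. Write $\hat e_{ij}=\hat p_j-\hat p_i$ and $\hat A_{ijk}=A_{ijk}(\hat p)$ for the estimate before an update. The unknowns are increments $x_i$, which are zero for leaders, and real $2\times2$ matrices $G_i$. With $x_{ij}=x_j-x_i$, agent $i$ imposes
$$\|G_i\|\le\gamma,\qquad|x_{ij}-G_i\hat e_{ij}|\le\zeta\qquad(j\in\mathcal N_i(t_l)),\tag{11}$$
where $\|G_i\|$ is the operator norm. Whenever $g_{ijk}(t_l)>0$, it also imposes
$$\hat A_{ijk}+\hat e_{ij}\times x_{ik}+x_{ij}\times\hat e_{ik}\ge-\gamma^2|\hat A_{ijk}|-\xi.\tag{12}$$
The new estimate is $\hat p^+=\hat p+x$, for any solution of (11)–(12). It is held until the next update.

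**Theorem 5.1 (Tracking without Drift).** *Under Assumptions 1–3, suppose $\vartheta\le L^{-100}$ and the initial positions are known. With overwhelming probability, whichever solutions are chosen, (11)–(12) is feasible at every update, and*
$$\|\hat p(t)-p(t)\|\le L^{31}\,\frac{s^2}{n^2r^5}\qquad\text{for all }t\in[0,n].$$

**Proof.** Assume that all the times $t_l$ are regular. We show by induction that the estimate at $t_l$ has a chart with error at most $\sigma$ on each base window. Lemma 4.1 then gives the error bound.

The claim is clear for $l=0$. Suppose it holds at $t_{l-1}$. Since agents move by at most $w$ between updates, (5) gives, for neighbors at time $t_l$,
$$\hat e_{ij}=(I+M_i)\big(p_j(t_l)-p_i(t_l)\big)+O(L^{31}w),\qquad\|M_i\|\le CL^{-70}.\tag{13}$$

The left side of (12) equals $A_{ijk}(\hat p+x)-x_{ij}\times x_{ik}$. For any $x$ satisfying (11),
$$|x_{ij}\times x_{ik}|\le\gamma^2|\hat A_{ijk}|+C\gamma\zeta r+\zeta^2\le\gamma^2|\hat A_{ijk}|+\xi.\tag{14}$$
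By (13), the true increment $x=p(t_l)-\hat p$ satisfies (11) with $G_i=(I+M_i)^{-1}-I$. By (14) it also satisfies (12). This proves feasibility.

Now take any solution and any triple with $g_{ijk}(t_l)>0$, and put $A^+=A_{ijk}(\hat p^+)$. From (12) and (14),
$$A^+\ge-2\gamma^2|\hat A_{ijk}|-2\xi.$$
From (11), $A^+=\det(I+G_i)\hat A_{ijk}+O(\zeta r)$, so $|\hat A_{ijk}|\le2|A^+|+C\zeta r$. Together these give
$$A^+\ge-3\xi\ge-\tau(r_0)r_0^2.$$
Thus $\hat p^+$ is weakly $\tau(r_0)$-consistent in every rescaled base window.

All agents in a base window are mutual neighbors. By (11) and (13), a translate of $\hat p^+$ is within $C(\gamma r+\zeta)\le L^{-3}r_0$ of $p(t_l)$ on that window. Proposition 3.1(ii) now gives the required chart. ∎

**Remark 3.** Each agent forms (11)–(12) from its own signs and its neighbors' estimates. Theorem 5.1 assumes that this convex system is solved at each update. We do not bound the number of communication rounds that a distributed solver needs.

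## 6. Order Types on a Small Grid

The *order type* of $n$ labeled points is the list of the signs of all their triples. It is *non-degenerate* if no sign is zero. There are $n^{4n+o(n)}$ order types. Scheucher [14] realized $n^{4n-o(n)}$ non-degenerate ones on a grid of side $3n^4$, and asked for the smallest exponent that can replace $4$ in the side length. A grid of side $O(n^a)$ has only $n^{2an+o(n)}$ configurations, so $a\ge2$ is necessary.

**Corollary 6.1.** *The grid $\{0,\dots,n^2\}^2$ realizes $n^{4n-o(n)}$ non-degenerate order types of $n$ labeled points. Hence the smallest exponent is $2$.*

**Proof.** Put $m=n^2$. Let $p$ consist of the corners of $\Omega$ and $n-4$ independent uniform points. Round the random points down to the grid of spacing $1/m$. This gives the uniform distribution on $m^{2(n-4)}$ grid configurations.

Summing over primitive directions shows that two uniform grid points are collinear with a given grid point with probability $O(m^{-2}\log m)$. A uniform grid point is collinear with two corners with probability $O(1/m)$. So the rounded configuration is non-degenerate with probability $1-o(1)$.

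Apply Proposition 3.1 with $N=n$ and $\tau=L^{20}/n^2$. Suppose its conclusion holds for $p$. Any configuration with the same corners and the same order type as the rounding of $p$ is $\tau$-consistent. Its chart nearly fixes the corners, so by (6) the configuration is within $CL^{24}/m$ of $p$. At most $(CL^{24})^{2n}$ of our grid configurations therefore have this order type. The number of non-degenerate order types is at least
$$\tfrac12\,m^{2(n-4)}(CL^{24})^{-2n}=n^{4n-o(n)}.\qquad∎$$

## 7. Conclusion

In the random planar model of Section 2, signs of direction alone fix the local projective shape of a network to within about $r/D^2$. This uncertainty accumulates as bending, and so grows with the square of the hop distance between leaders. The resulting accuracy $s^2/(n^2r^5)$ is optimal in the worst case up to logarithmic factors. Above the threshold, it can be maintained from known initial positions through local convex constraints.

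The results are asymptotic. The logarithmic exponents have not been optimized, and the compactness argument in Section 3.4 gives no explicit lower bound on $n$. Random sign errors, strongly correlated motions such as formations, and three-dimensional networks are not covered.
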